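\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\title{Approximation Thresholds for Scheduling Coflows with Precedence Constraints in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well the total weighted completion time of precedence-constrained coflows can be approximated on $m$ identical network cores, in terms of the number $\chi$ of coflows on a longest path. For coflow-level scheduling in continuous time, the answer is exactly $2m\chi$. We give a $(2m\chi+\eps)$-approximation algorithm, and show that the ratio $2m\chi-\eps$ is $\mathcal{NP}$-hard to attain. In slotted time the lower bound is the same and our ratio is $2m\chi+3$. For flow-level scheduling, we obtain the ratio $(2+o(1))\chi$ as $\chi$ grows, and show that $2\chi-\eps$ is $\mathcal{NP}$-hard. The same bounds hold for multi-stage jobs. When port loads do not decrease along precedence arcs, the best possible flow-level ratio is $\Theta(\min\{\chi,\log 2R\})$, where $R$ is the ratio of the largest weight to the smallest. The algorithms are deterministic and allow release times. The lower bounds assume $\mathcal{P}\neq\mathcal{NP}$ and hold for all fixed $m$ and $\chi$, with the number of ports part of the input.
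\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application alternates between computation and communication. The flows of one communication stage form a \emph{coflow}~\cite{CS12}, which completes when its last flow does. Later stages use the output of earlier ones, so the coflows are ordered by a directed acyclic graph (DAG). Large data centers carry this traffic on several network cores in parallel. In \emph{flow-level} scheduling, each flow must use a single core. In \emph{coflow-level} scheduling, all flows of a coflow must use the same core.

For $m$ identical cores and a DAG of depth $\chi$, Chen~\cite{Chen22,Chen23} approximated the total weighted completion time within $O(\chi)$ at the flow level and within $O(m\chi)$ at the coflow level. With \emph{topology-dependent workload sizes} (TDWS), meaning that port loads do not decrease along arcs, the primal-dual algorithms of~\cite{Chen23} have ratios $O(R\chi)$ and $O(Rm\chi)$, where $R$ is the weight ratio.

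We ask which of these factors belong to the problem and which to the algorithms. The factors $m$ and $\chi$ are both necessary, they multiply, and the leading constant is $2$. Under TDWS, on the other hand, the product $R\chi$ can be replaced by the smaller of $\chi$ and $\log 2R$. Table~\ref{tab:results} lists the bounds.

\begin{table}[!ht]
\caption{Theoretical results. The last three rows hold in both continuous and slotted time.}
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
Model & Previous~\cite{Chen22} & Our ratio & $\mathcal{NP}$-hard & Theorems\\ \hline\hline
coflow-level, continuous & $(4m+1)\chi$ & $2m\chi+\eps$ & $2m\chi-\eps$ & \ref{thm:coflow}, \ref{thm:hard}\\ \hline
coflow-level, slotted & $(4m+1)\chi$ & $2m\chi+3$ & $2m\chi-\eps$ & \ref{thm:coflow}, \ref{thm:hard}\\ \hline
flow-level & $(6-\frac2m)\chi$ & $2\chi+O(\chi^{3/4}\log 2\chi)$ & $2\chi-\eps$ & \ref{thm:flow}, \ref{thm:hard}\\ \hline
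flow-level, TDWS & $O(\chi)$ & $O(\min\{\chi,\log 2R\})$ & $\Omega(\min\{\chi,\log 2R\})$ & \ref{thm:tdws}, \ref{thm:hardtdws}\\ \hline
coflow-level, TDWS & $O(m\chi)$ & $O(m\min\{\chi,\log 2R\})$ & $\Omega(m\log 2R)$ if $\chi\geq R$ & \ref{thm:tdws}, \ref{thm:hardtdws}\\ \hline
\end{tabular}
\label{tab:results}
\end{table}

\subsection{Related Work}
For one core without precedence constraints, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant ratio. Ahmadi \textit{et al.}~\cite{AKPY20} and Shafiee and Ghaderi~\cite{SG18} obtained $5$ with release times and $4$ without, and iterated rounding has since improved these ratios~\cite{RS25,CFK26}. In continuous time, slowing down a fractional schedule by a random factor gives $2+\eps$~\cite{CKPYY19,LLM25}. Queyranne and Sviridenko~\cite{QS02} had used this technique for open shops. The ratio $2-\eps$ is $\mathcal{NP}$-hard already for concurrent open shops~\cite{SS13}. Thus the case $m=\chi=1$ of our exact threshold was known.

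For multi-stage jobs, Tian \textit{et al.}~\cite{Tian18} gave a ratio linear in the number $N$ of servers. Shafiee and Ghaderi~\cite{SG22} gave $O(\mu\log N/\log\log N)$ for jobs with at most $\mu$ coflows. For parallel networks, Chen~\cite{Chen22} obtained the previous ratios in Table~\ref{tab:results} by linear programming. The faster algorithms of~\cite{Chen23} have stated ratios $4\chi+2-\frac2m$ and $4m\chi+1$ when loads do not decrease and weights do not increase along arcs. Without precedence constraints, Chen~\cite{Chen26} recently used iterative relaxation to assign unsplittable flows to heterogeneous cores.

The closest lower bound is due to Guruswami, Ren and Tang~\cite{GRT26}. They ruled out constant ratios for the makespan of precedence-constrained unit jobs on dedicated machines, a problem posed in~\cite{DKR22}. Read as a coflow instance, their construction gives a lower bound of about $\chi/2$ on one core. We start from the same theorem of Guruswami and Lee~\cite{GL18}, and we borrow their idea of pipelining color classes through machines indexed by hyperedges. Encoding a machine assignment as a coloring goes back to Chekuri and Khanna~\cite{CK04}.

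\subsection{Our Contributions}
\begin{itemize}
\item We round a fractional schedule by \emph{slicing}. A flow in layer $\ell$ of the DAG is sent only while its fractional progress lies between $(\ell-1)\alpha/\chi$ and $\ell\alpha/\chi$, for a suitable $\alpha\leq1$. Slowing time by the factor $\chi/\alpha$ then lets every flow finish. Slicing enforces the precedence constraints without list scheduling, which pays separately for the two ports of a flow.

\item For coflow-level scheduling, slicing gives the ratio $2m\chi+\eps$ in continuous time and $2m\chi+3$ in slotted time. For flow-level scheduling, we also assign the flows to cores at a lower-order loss, and obtain $2\chi+O(\chi^{3/4}\log 2\chi)$ for every $m$.

\item We prove that the ratios $2m\chi-\eps$ and $2\chi-\eps$, respectively, are $\mathcal{NP}$-hard for all fixed $m$ and $\chi$. This holds even for disjoint chains with unit flows. Our coflow-level algorithm uses only one core, so in continuous time the other $m-1$ cores cannot improve the worst-case ratio of an efficient algorithm.

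\item Under TDWS, we obtain the ratios $O(\log 2R)$ and $O(m\log 2R)$ at every depth. Both are optimal up to a constant factor when the depth is unrestricted, unless $\mathcal{P}=\mathcal{NP}$.
\end{itemize}
Our algorithms solve linear programs and are slower than those of~\cite{Chen23}. For $m\geq2$, our general flow-level ratio improves on~\cite{Chen22} only when $\chi$ is large.

\subsection{Organization}
Section~\ref{sec:prelim} defines the problems. Sections~\ref{sec:flow} and~\ref{sec:coflow} give the flow-level and coflow-level algorithms, and Section~\ref{sec:tdws} treats TDWS. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:jobs} covers multi-stage jobs, and Section~\ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
The network has $m$ cores, each a non-blocking switch with the same $N$ input and $N$ output ports. There is a set $\mathcal{K}$ of $n$ coflows. Coflow $k$ has a weight $w_k>0$, an integer release time $r_k\geq0$, and a nonempty set of flows. A flow $f\in k$ has an input port, an output port and a positive integer size $d_f$. For a port $p$ of either kind, $\mathcal{F}_p$ is the set of flows that use $p$, and $L_{p,k}$ is the total size of those that belong to $k$. We may assume that $m$ is at most the number of flows.

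At any time, each core sends a set of flows with no common port, each at rate $1$. A flow may be preempted but may not change cores. In \emph{continuous time}, the set may change at arbitrary instants. In \emph{slotted time}, it may change only at integer instants.

We write $k'\prec k$ if the DAG has a nonempty path from $k'$ to $k$, and then also $f'\prec f$ for $f'\in k'$ and $f\in k$. No flow of $k$ may be sent before $r_k$, or before every $k'\prec k$ has completed. The \emph{layer} $\ell(k)$ is the number of coflows on a longest path ending at $k$, and the \emph{depth} is $\chi=\max_k\ell(k)$. The goal is to minimize $\sum_kw_kC_k$, where $C_k$ is the completion time of $k$. The optimum is denoted by $\OPT$. Some optimal schedule ends by time $\tau_{\max}=\max_kr_k+\sum_fd_f$.

An instance has TDWS if $L_{p,k'}\leq L_{p,k}$ for all ports $p$ and all $k'\prec k$. We put $R=\max_kw_k/\min_kw_k$ and $H_j=1+\frac12+\dots+\frac1j$. Logarithms are to base $2$. An interval is \emph{aligned} if it has the form $[i2^j,(i+1)2^j)$ for integers $i,j\geq0$.

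We use two known tools. The first is the preemptive open shop theorem.

\begin{lem}[\cite{GS76}]\label{lem:gs}
Given amounts of data whose total at every port is at most $L$, one can find in polynomial time a schedule that sends them on one core within time $L$. If the amounts are integers, the schedule can be taken to be slotted.
\end{lem}

The second is a form of the rounding theorem of Karp \textit{et al.}~\cite{KLR87}. Rounding of this kind was applied to coflows in~\cite{RS25}.

\begin{lem}\label{lem:round}
Let $z\geq0$ be a rational vector whose coordinates are partitioned into groups with integer sums. Let $A$ be a nonnegative rational matrix with column sums at most $2$. In polynomial time, one can round each $z_j$ up or down so that all group sums are preserved and each entry of $Az$ increases by at most $2$.
\end{lem}
\begin{proof}
Subtract the integer parts, and let $F$ be the current set of fractional coordinates. If $\sum_{j\in F}A_{ij}(1-z_j)\leq2$, then row $i$ can increase by at most $2$ from now on, and we discard it. Suppose $F\neq\emptyset$. By the bound on the column sums, fewer than $\sum_{j\in F}(1-z_j)$ rows remain. At most $\sum_{j\in F}z_j$ groups meet $F$, since the fractional coordinates of each such group sum to a positive integer. Fixing the values of these rows and groups imposes fewer than $|F|$ linear equations. We can therefore move the coordinates in $F$, keeping these equations, until one becomes integral. Repeat until $F$ is empty.
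\end{proof}

\section{Approximation Algorithm for the Flow-level Scheduling Problem}\label{sec:flow}
Fix $\eps\in(0,1]$. Let $\tau_0=0$ and $\tau_t=(1+\eps)^{t-1}$ for $1\leq t\leq T$, where $T$ is the first index with $\tau_T\geq2\tau_{\max}$. Put $\Delta_t=\tau_t-\tau_{t-1}$. Let $\pi_f$ be the largest total size of a chain of flows $f_1\prec\dots\prec f_j=f$.

The variable $X_{f,t}$ stands for the fraction of $f$ sent by time $\tau_t$, and $Y_{k,t}$ indicates that $k$ has completed by then. Each sequence $X_{f,\cdot}$ and $Y_{k,\cdot}$ is required to be nondecreasing, from $0$ at $t=0$ to $1$ at $t=T$. The relaxation is as follows:
\begin{subequations}\label{lp}
\begin{align}
\min\quad & \sum_{k}w_k\sum_{t=1}^T\tau_t(Y_{k,t}-Y_{k,t-1}) \notag\\
\text{s.t.}\quad & \sum_{f\in\mathcal{F}_p}d_f(X_{f,t}-X_{f,t-1})\leq m\Delta_t && \forall p,\ \forall t\geq1, \label{lp:cap}\\
& Y_{k,t}\leq X_{f,t} && \forall f\in k,\ \forall t, \label{lp:done}\\
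& X_{f,t}\leq Y_{k',t} && \forall f\in k,\ \forall k'\prec k,\ \forall t, \label{lp:prec}\\
& X_{f,t}=0 && \forall f\in k,\ \forall t:\ \tau_t\leq\max\{r_k,\eps\pi_f\}. \label{lp:rel}
\end{align}
\end{subequations}
Fix an optimal solution, of value $\LP$. For $\alpha\in(0,1]$ define
\[
\bar C_k(\alpha)=\min\{\tau_t:Y_{k,t}\geq\alpha\},\qquad Z(\alpha)=\sum_kw_k\bar C_k(\alpha).
\]
Then $\LP=\int_0^1Z(\alpha)\,d\alpha$.

\paragraph{Slices.}
Fix $\alpha$ and put $s=\chi/\alpha$. Let $X_f(u)$ be the piecewise linear function with $X_f(\tau_t)=X_{f,t}$. The \emph{slice} of $f\in k$ is the open time interval
\[
\left\{u:\ \frac{\ell(k)-1}{s}<X_f(u)<\frac{\ell(k)}{s}\right\}.
\]
Let $\rho_{f,t}=d_f(X_{f,t}-X_{f,t-1})/\Delta_t$. We call $f$ \emph{active} in $t$ if $\rho_{f,t}>0$ and its slice meets $(\tau_{t-1},\tau_t)$. In that case, write the intersection as $(\tau_{t-1}+u^-_{f,t},\ \tau_{t-1}+u^+_{f,t})$.

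\paragraph{Frames and blocks.}
To put a flow on one core without overloading that core, we spread it over a block much longer than its size. Let $\nu=\lceil\log(\chi/\eps)\rceil+1$ and $\gamma=\nu/\eps$. Index $t$ receives a \emph{frame}, with its own time axis starting at $0$, of length
\[
F_t=s\Delta_t+8\gamma\tau_t/\eps .
\]
For $f$ active in $t$, let $B_{f,t}$ be the least power of two that is at least $\gamma\max\{d_f,\tau_t/\chi\}$. Let $o_{f,t}$ be the maximum of $2\sum_iB_{f_i,t}$ over chains $f_1\prec\dots\prec f_j=f$ of flows active in $t$. Define
\[
J_{f,t}=\left(su^-_{f,t}+o_{f,t}-B_{f,t},\ \ su^+_{f,t}+o_{f,t}-B_{f,t}\right).
\]
The \emph{blocks} of $f$ in frame $t$ are the aligned intervals of length $B_{f,t}$ that meet $J_{f,t}$. The \emph{cells} of frame $t$ are its aligned intervals whose length is the least power of two that is at least $\gamma\max\{1,\tau_t/\chi\}$. Algorithm~\ref{alg:flow} chooses one block and one core for each flow.

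\begin{algorithm}[!ht]
\caption{Flow-Level-Slicing}\label{alg:flow}
\begin{algorithmic}[1]
\STATE Set $\eps=1/\lceil2\chi^{1/4}\rceil$ and solve the linear program (\ref{lp}).
\STATE Choose $\alpha\in(\eps,1]$ minimizing $(\chi/\alpha+16\gamma/\eps^2)Z(\alpha)$.
\STATE For every block $\beta$ of $f$ in frame $t$ and every core $h$, set $z_{f,t,\beta,h}=\rho_{f,t}\,|\beta\cap J_{f,t}|/(md_f)$.
\STATE Round $z$ by Lemma~\ref{lem:round}, so that each flow receives one block and one core.\label{line:r1}
\STATE Divide each flow evenly among the cells of its block, and round these amounts to integers by Lemma~\ref{lem:round}.\label{line:r2}
\FOR{$t=1,\dots,T$}
\STATE Reserve the next $\lfloor(1+4\eps)F_t\rfloor$ slots. In them, send the cells of frame $t$ one after another, applying Lemma~\ref{lem:gs} to all cores in parallel.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lem}\label{lem:relax}
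In both time models, $\LP\leq(1+\eps)^2\,\OPT$.
\end{lem}
\begin{proof}
We use a standard device from~\cite{Afrati99}. Stretch an optimal schedule by the factor $1+\eps$, and leave unused the first $\eps d_f$ units of the time now reserved for each flow $f$. The predecessors of $f\in k$ need time at least $\pi_f-d_f$. Hence $f$ is not sent before $r_k$, nor before $\pi_f-d_f+\eps d_f\geq\eps\pi_f$.

Let $X_{f,t}$ be the fraction of $f$ sent by time $\tau_t$. Let $Y_{k,t}$ be $1$ if $(1+\eps)C_k\leq\tau_t$, and $0$ otherwise. This solution is feasible. Since $C_k\geq1$, rounding up to a grid point costs at most another factor $1+\eps$.
\end{proof}

The next two lemmas hold for any grid and do not use constraint (\ref{lp:rel}).

\begin{lem}\label{lem:alpha}
Let $\sigma>0$, $c\geq0$ and $\alpha_0\in[0,1)$. A minimizer of $(\sigma/\alpha+c)Z(\alpha)$ over $(\alpha_0,1]$ can be found in polynomial time. The minimum is at most $2(\sigma+c)\LP/(1-\alpha_0^2)$. If $\alpha_0=0$, it is at most $(2\sigma+4c/3)\LP$.
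\end{lem}
\begin{proof}
The function $Z$ is constant on $(y,y']$ for consecutive values $y<y'$ of the variables $Y_{k,t}$. So the minimum $\Phi$ is attained at one of these values. Integrating $Z(\alpha)\geq\Phi\alpha/(\sigma+c\alpha)$ gives
\[
\LP\geq\Phi\int_{\alpha_0}^1\frac{\alpha\,d\alpha}{\sigma+c\alpha}\geq\Phi\,\frac{1-\alpha_0^2}{2(\sigma+c)}.
\]
For $\alpha_0=0$, apply Jensen's inequality with the density $2\alpha$, whose mean is $2/3$. It bounds the integral from below by $1/(2\sigma+4c/3)$.
\end{proof}

\begin{lem}\label{lem:slice}
The slices have the following properties.
\begin{enumerate}
\item $\sum_ts\rho_{f,t}(u^+_{f,t}-u^-_{f,t})=d_f$, where $t$ ranges over the indices in which $f$ is active.
\item If $f'\prec f$, then the slice of $f'$ lies entirely before the slice of $f$.
\item If $f\in k$ is active in $t$, then $\tau_t\leq\bar C_k(\alpha)$.
\end{enumerate}
\end{lem}
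\begin{proof}
Since $\ell(k)/s\leq\alpha\leq1$, the function $X_f$ increases by exactly $1/s$ over the slice. Its slope in interval $t$ is $\rho_{f,t}/d_f$, which gives the first claim.

Let $f'\in k'$ and $f\in k$ with $k'\prec k$. Constraints (\ref{lp:done}) and (\ref{lp:prec}) give $X_{f'}\geq X_f$ at the grid points, and hence everywhere. At a point $u$ of the slice of $f$ we have $X_{f'}(u)\geq X_f(u)>(\ell(k)-1)/s\geq\ell(k')/s$. So the slice of $f'$ has ended by $u$.

Finally, by (\ref{lp:done}), the function $X_f$ has reached $\alpha\geq\ell(k)/s$ at the grid point $\bar C_k(\alpha)$.
\end{proof}

\begin{lem}\label{lem:blocks}
Every block lies inside its frame and is a union of cells. The blocks of a frame have at most $\nu$ different lengths. If $f'\prec f$, then every block of $f'$ comes before every block of $f$.
\end{lem}
\begin{proof}
If $f$ is active in $t$, then (\ref{lp:rel}) gives $d_f\leq\pi_f<\tau_t/\eps$. So $B_{f,t}$ is obtained by rounding up a number in $[\gamma\tau_t/\chi,\gamma\tau_t/\eps]$, and it takes at most $\nu$ values. A chain has at most $\chi$ flows, so
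\[
2B_{f,t}\leq o_{f,t}\leq4\gamma(\pi_f+\tau_t)\leq8\gamma\tau_t/\eps .
\]
The blocks of $f$ lie in $[su^-_{f,t}+o_{f,t}-2B_{f,t},\ su^+_{f,t}+o_{f,t}]$, and hence in $[0,F_t]$. They are unions of cells because $d_f\geq1$.

Let $f'\prec f$ be active in $t'$ and $t$, respectively. Lemma~\ref{lem:slice} gives $t'\leq t$. If $t'=t$, it also gives $u^+_{f',t}\leq u^-_{f,t}$, and by definition $o_{f',t}\leq o_{f,t}-2B_{f,t}$. The range containing the blocks of $f'$ therefore ends no later than that of $f$ begins.
\end{proof}

\begin{lem}\label{lem:cells}
Lines \ref{line:r1} and \ref{line:r2} can be carried out so that a cell of length $B$ has load at most $(1+4\eps)B$ at every port of every core.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:slice}, the variables $z_{f,t,\beta,h}$ of one flow sum to $1$. They form one group. Regard a flow assigned to $\beta$ as having rate $d_f/|\beta|$ throughout $\beta$. In the fractional assignment, $f$ then has rate $z_{f,t,\beta,h}\,d_f/|\beta|\leq\rho_{f,t}/m$ on core $h$ during $\beta$. The blocks of $f$ are disjoint. By (\ref{lp:cap}), the total rate at a port of a core is thus always at most $1$.

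In line~\ref{line:r1}, take one row for each port $p$, core $h$, frame $t$ and block $\beta$. Its entry for $z_{f,t,\beta,h}$ with $f\in\mathcal{F}_p$ is $\gamma d_f/|\beta|\leq1$, and its other entries are zero. Each column has two nonzero entries. Rounding therefore increases the rate belonging to one row by at most $2/\gamma$. An instant lies in at most $\nu$ blocks, so the total rate becomes at most $1+2\nu/\gamma=1+2\eps$.

In line~\ref{line:r2}, the groups are again the flows, and each row is the load of one cell at one port of one core. The rounded load is at most $(1+2\eps)B+2$. This is at most $(1+4\eps)B$, because $B\geq\gamma\geq1/\eps$.
\end{proof}

\begin{thm}\label{thm:flow}
For the flow-level scheduling problem with release times, in both time models, Algorithm~\ref{alg:flow} is a deterministic polynomial-time algorithm with approximation ratio $2\chi+O(\chi^{3/4}\log2\chi)$. The hidden constant does not depend on $m$.
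\end{thm}
\begin{proof}
The schedule is slotted, and each flow uses one core. By Lemmas~\ref{lem:gs} and~\ref{lem:cells}, each frame fits into its reserved slots. By Lemma~\ref{lem:blocks}, the precedence constraints hold. If $f\in k$ is sent in frame $t$, then $r_k<\tau_t$ by (\ref{lp:rel}). For $t=1$ this means $r_k=0$. For $t>1$, the preceding frame alone occupies at least $\lfloor8\tau_{t-1}\rfloor\geq\tau_t$ slots. So the release times are respected.

Since $\sum_{t'\leq t}\tau_{t'}\leq2\tau_t/\eps$, frame $t$ ends by time $(1+4\eps)(s+16\gamma/\eps^2)\tau_t$. Lemma~\ref{lem:slice} gives
\begin{equation}\label{eq:flow}
C_k\leq(1+4\eps)\left(\chi/\alpha+16\gamma/\eps^2\right)\bar C_k(\alpha).
\end{equation}
By Lemmas~\ref{lem:relax} and~\ref{lem:alpha}, the ratio is at most
\[
\frac{2(1+4\eps)(1+\eps)^2}{1-\eps^2}\left(\chi+\frac{16\nu}{\eps^3}\right)=2\chi+O\!\left(\eps\chi+\frac{\nu}{\eps^3}\right)=2\chi+O(\chi^{3/4}\log2\chi).
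\]
There are polynomially many frames. Each has at most $(s+8\gamma/\eps)\chi/\gamma$ cells, and $s\leq\chi/\eps$. The running time is therefore polynomial.
\end{proof}

\section{Approximation Algorithm for the Coflow-level Scheduling Problem}\label{sec:coflow}
Here we send everything on one core, so blocks are unnecessary and a much finer grid can be used. Fix $\eps\in(0,1]$ and let $\delta=\eps/(40nm\chi)$. Set $\tau_0=0$, $\tau_1=1$, and
\[
\tau_{t+1}=\begin{cases}(1+\delta)\tau_t&\text{in continuous time,}\\ \tau_t+\max\{1,\lfloor\delta\tau_t\rfloor\}&\text{in slotted time,}\end{cases}
\]
until $\tau_T\geq2\tau_{\max}$. In the linear program (\ref{lp}), replace (\ref{lp:prec}) and (\ref{lp:rel}) by the following constraints, for all $f\in k$ and $t\geq1$:
\begin{equation}\label{lp:strict}
X_{f,t}\leq Y_{k',t-1}\quad\text{for all }k'\prec k,\qquad\qquad X_{f,t}=0\quad\text{if }\tau_{t-1}<r_k .
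\end{equation}
These imply (\ref{lp:prec}), so Lemmas~\ref{lem:alpha} and~\ref{lem:slice} still apply.

\begin{algorithm}[!ht]
\caption{Coflow-Level-Slicing}\label{alg:coflow}
\begin{algorithmic}[1]
\STATE Solve the modified linear program. Set $c=0$ in continuous time and $c=2$ in slotted time.
\STATE Choose $\alpha\in(0,1]$ minimizing $(m\chi/\alpha+c)Z(\alpha)$, and set $s=\chi/\alpha$.
\STATE For each flow $f$ active in $t$, put $s\rho_{f,t}(u^+_{f,t}-u^-_{f,t})$ units of $f$ into batch $t$.
\STATE In slotted time, round these amounts by Lemma~\ref{lem:round}, with one group per flow and one row for the load of each port in each batch.
\FOR{$t=1,\dots,T$}
\STATE Reserve the next $sm\Delta_t$ units of time, or $\lfloor sm\Delta_t\rfloor+2$ slots in slotted time. In them, send batch $t$ on core $1$ by Lemma~\ref{lem:gs}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
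\begin{lem}\label{lem:relax2}
The modified linear program has value at most $\left(1+\frac{\eps}{10m\chi}\right)\OPT$.
\end{lem}
\begin{proof}
In an optimal schedule, mark the positive release times and the completion times. There are at most $2n$ marks, each at least $1$. Process them from left to right. At each mark, insert idle time to move it to the nearest grid point at or after it, shifting everything that follows. A mark currently at $x$ moves by at most $\delta x$. In slotted time this holds because $x$ is an integer, and so cannot lie strictly inside a grid interval of length $1$. Thus every mark ends at a grid point, having grown by a factor of at most $(1+\delta)^{2n}\leq1+4n\delta=1+\eps/(10m\chi)$.

Let $X_{f,t}$ be the fraction of $f$ sent by time $\tau_t$. Let $Y_{k,t}$ indicate that the mark of $C_k$ is at most $\tau_t$. If $f\in k$ and $X_{f,t}>0$, then the marks of $r_k$ and of all $C_{k'}$ with $k'\prec k$ are smaller than $\tau_t$. Being grid points, they are at most $\tau_{t-1}$. So (\ref{lp:strict}) holds, and the other constraints are immediate.
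\end{proof}

\begin{thm}\label{thm:coflow}
The coflow-level scheduling problem with release times has a deterministic algorithm with approximation ratio $2m\chi+\eps$ in continuous time, running in time polynomial in the input size and $1/\eps$. In slotted time, it has a deterministic polynomial-time algorithm with ratio $2m\chi+3$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:slice}, the batches contain all of every flow. By (\ref{lp:cap}), batch $t$ has load at most $sm\Delta_t$ at each port, and rounding adds at most $2$. So each batch fits into its reserved time. That time lies between $\Delta_t$ and $(sm+c)\Delta_t$, since $\Delta_t\geq1$ in slotted time. In particular, batch $t$ starts no earlier than $\tau_{t-1}$, and the release times are respected by (\ref{lp:strict}).

Suppose that $f\in k$ is active in $t$, and let $f'\in k'$ with $k'\prec k$. Then
\[
X_{f',t-1}\geq Y_{k',t-1}\geq X_{f,t}>(\ell(k)-1)/s\geq\ell(k')/s .
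\]
Hence $f'$ appears only in batches before $t$, and the schedule is feasible. Lemma~\ref{lem:slice} now gives
\begin{equation}\label{eq:coflow}
C_k\leq(m\chi/\alpha+c)\,\bar C_k(\alpha).
\end{equation}
By Lemmas~\ref{lem:alpha} and~\ref{lem:relax2}, the ratio is at most $(2m\chi+\frac{4c}3)(1+\frac{\eps}{10m\chi})$. For $c=0$ this is at most $2m\chi+\eps$. For $c=2$ and $\eps=\frac12$ it is at most $2m\chi+\frac83+\frac1{10}+\frac2{15}<2m\chi+3$. The number of grid points is polynomial in $1/\delta$ and $\log\tau_{\max}$, which bounds the running time.
\end{proof}

\section{Topology-dependent Workload Sizes}\label{sec:tdws}
Assume TDWS throughout this section. The bandwidth that a coflow needs is then also enough for any of its predecessors, so a waiting coflow can lend its bandwidth to them. Garg \textit{et al.}~\cite{GGKS19} used lending by descendants on identical machines. We fix the loans in advance, using the potential function of Rosenthal~\cite{Ros73}.

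Call $S\subseteq\mathcal{K}$ \emph{$D$-light} if $\sum_{k\in S}L_{p,k}\leq mD$ for every port $p$, and every chain of flows in $S$ has total size at most $D$. Define
\[
\hat w_k=\min_{k'\preceq k}w_{k'},\qquad R^*=\max_k w_k/\hat w_k\leq R .
\]
The weights $\hat w$ do not increase along the DAG. We write $w(S)$ and $\hat w(S)$ for the total weights of a set $S$. Algorithm~\ref{alg:tdws} repeatedly calls the procedure of Lemma~\ref{lem:half} below.

\begin{algorithm}[!ht]
\caption{Bandwidth-Lending}\label{alg:tdws}
\begin{algorithmic}[1]
\STATE Solve the linear program (\ref{lp}) with $\eps=1$, and let $S_t=\{k:Y_{k,t}\geq1/2\}$.
\WHILE{the set $U$ of unfinished coflows is nonempty}
\STATE Find the least $t$ with $w(U\cap S_t)\geq w(U)/2$, and wait $\tau_t$ slots.
\STATE Apply Lemma~\ref{lem:half} to the unfinished part of $S_t$, with $D=2\tau_t$. Do this $\lceil\log2R^*\rceil$ times.
\ENDWHILE
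\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lem}\label{lem:half}
Let $S$ be a $D$-light set of released coflows, each of whose predecessors is finished or in $S$. In polynomial time, one can find a slotted flow-level schedule of length at most $120D$ that completes a subset of $S$ of $\hat w$-weight at least $\hat w(S)/2$, and starts no other coflow.
\end{lem}
\begin{proof}
\emph{Loans.} For each $z\in S$, choose a chain $P_z\subseteq S$ whose last element is $z$. Let $\phi_k\geq1$ be the number of chosen chains that contain $k$. Choose the chains to maximize $\sum_kH_{\phi_k}$.

As in~\cite{FPT04}, this is a minimum-cost flow problem. Replace each coflow by $|S|$ parallel unit-capacity arcs with costs $-1,-\frac12,\dots,-\frac1{|S|}$. Join a source to the entry of every coflow, and join the exit of $k'$ to the entry of $k$ whenever $k'\prec k$. Let each exit absorb one unit of flow.

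Put $g_z=\sum_{k\in P_z}1/\phi_k$. Replacing $P_z$ by another chain $P$ ending at $z$ cannot increase the objective. Hence $\sum_{k\in P\setminus P_z}1/(\phi_k+1)\leq\sum_{k\in P_z\setminus P}1/\phi_k$, and so
\begin{equation}\label{eq:nash}
\sum_{k\in P}1/\phi_k\leq2g_z .
\end{equation}
Since $\hat w_z\leq\hat w_k$ for $k\in P_z$, we also have $\sum_z\hat w_zg_z\leq\sum_z\sum_{k\in P_z}\hat w_k/\phi_k=\hat w(S)$. Thus the coflows with $g_z\leq2$ carry at least half of $\hat w(S)$.

\emph{Windows.} Let $\theta_k$ be the least power of two that is at least $\max\{D/\phi_k,\max_{f\in k}d_f\}$. In topological order, give each $k$ as its \emph{window} the first aligned interval of length $\theta_k$ that follows the windows of its predecessors. The window of $z$ ends by time $\sum_{k\in P}2\theta_k$ for some chain $P$ ending at $z$. By (\ref{eq:nash}), this is at most $4(D+2Dg_z)$. Keep the coflows whose windows end by time $20D$. This set is closed under predecessors in $S$, and contains every $z$ with $g_z\leq2$.

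Give $f\in k$ the rate $d_f/\theta_k\leq1$ during the window of $k$. The coflows whose windows contain a given instant form an antichain $A$, and each $P_z$ meets $A$ at most once. By TDWS, the total rate at port $p$ is
\[
\sum_{k\in A}\frac{L_{p,k}}{\theta_k}\leq\frac1D\sum_{k\in A}\phi_kL_{p,k}=\frac1D\sum_{z\in S}\ \sum_{k\in A\cap P_z}L_{p,k}\leq\frac1D\sum_{z\in S}L_{p,z}\leq m .
\]

\emph{Cores.} Consider the flows in order of the starts of their windows. At the start of the window of $f$, the rates already assigned at its two ports sum to at most $2m$ over all cores. Put $f$ on a core where they sum to at most $2$. Rates increase only at the start of a window, so the rate at a port of a core never exceeds $3$.

\emph{Slots.} Replace each unit of time by six slots. Consider the flows in order of nondecreasing window length. Give $f\in k$ the first $d_f$ slots of its window in which both of its ports are free on its core. Any previously considered window that meets the window of $f$ is contained in it. Hence each of the two ports is busy in at most $3\theta_k-d_f$ of the $6\theta_k$ slots, and enough slots are free. Each flow creates $O(1)$ new breakpoints, so the running time is polynomial.
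\end{proof}

\begin{thm}\label{thm:tdws}
For instances with TDWS and release times, in both time models, there are deterministic polynomial-time algorithms with approximation ratio $O(\min\{\chi,\log2R^*\})$ for flow-level scheduling and $O(m\min\{\chi,\log2R^*\})$ for coflow-level scheduling. Here $R^*\leq R$.
\end{thm}
\begin{proof}
By (\ref{lp:done}) and (\ref{lp:prec}), the set $S_t$ is closed under predecessors, and its flows have $X_{f,t}\geq\frac12$. By (\ref{lp:cap}) and (\ref{lp:rel}), it is $2\tau_t$-light and is released by time $\tau_t$. So Algorithm~\ref{alg:tdws} is well defined.

Consider an iteration with index $t$. It lasts $O(\tau_t\log2R^*)$ slots. At its end, the unfinished part $S'$ of $S_t$ satisfies
\[
w(S')\leq R^*\hat w(S')\leq\hat w(U\cap S_t)/2\leq w(U\cap S_t)/2 .
\]
Thus the unfinished weight falls to at most $\frac34w(U)$, and there are at most $n$ iterations. By the choice of $t$, we have $w(U)\leq2w(\mathcal{K}\setminus S_{t-1})$, where $S_0=\emptyset$. The values $w(U)$ of all iterations with index $t$ therefore sum to at most $8w(\mathcal{K}\setminus S_{t-1})$.

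The cost of a schedule is the integral of the unfinished weight over time. Since $\tau_t=2^{t-1}$, the cost is at most $O(\log2R^*)$ times
\[
\sum_t\tau_t\,w(\mathcal{K}\setminus S_{t-1})\leq2Z(1/2)\leq4\,\LP\leq16\,\OPT .
\]

For coflow-level scheduling, run the same algorithm with one core. One core can simulate $m$ cores with slowdown $m$ by serving them in turn, so this loses a factor of at most $m$. Theorems~\ref{thm:flow} and~\ref{thm:coflow} supply the bounds in terms of $\chi$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
We use the following theorem of Guruswami and Lee, in the form stated in \cite[Lemma 3.5]{GRT26}.

\begin{thm}[\cite{GL18}]\label{thm:gl}
Fix integers $c,Q\geq2$ and a real $\eta>0$. Given a $cQ$-uniform hypergraph $(V,E)$, it is $\mathcal{NP}$-hard to distinguish between the following cases.
\begin{itemize}
\item[] \textbf{Yes:} $V$ has a coloring with $c$ colors in which every hyperedge has at most $Q+c-1$ vertices of each color.
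\item[] \textbf{No:} every set of at least $\eta|V|$ vertices contains a hyperedge.
\end{itemize}
\end{thm}

All our lower bounds come from one reduction. A \emph{template} $\Gamma$ is a fixed instance with $|\Gamma|$ coflows and zero release times, with the following properties:
\begin{itemize}
\item Every flow goes from an input port to the output port with the same index. We refer to such a pair as one port.
\item The coflows form $\chi$ layers, and each coflow precedes all coflows in later layers.
\item The last layer is a single coflow, the \emph{root}, of integer weight $R$. All other weights are $1$.
\end{itemize}
Let $\Lambda$ be the largest total load of a port. For flow-level scheduling, let $b_\ell$ be the largest load that layer $\ell$ puts on a port, divided by $m$. For coflow-level scheduling, let $b_\ell$ be the minimum, over all assignments of the coflows of layer $\ell$ to cores, of the largest load at one port of one core. Put $b=\sum_\ell b_\ell$.

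The reduction makes one copy of $\Gamma$ per vertex. A good coloring tells us how to spread the copies over both cores and time. In the No case, any large set of copies that are treated alike contains a hyperedge, and the copies in that hyperedge collide in every layer.

\begin{lem}\label{lem:template}
Fix $m$, a template $\Gamma$, and one of the two scheduling levels. In both time models, it is $\mathcal{NP}$-hard to attain any constant ratio smaller than
\[
\frac{2mb}{\Lambda}\cdot\frac{R}{R+|\Gamma|-1}.
\]
This holds for instances with zero release times whose weighted DAG consists of disjoint copies of that of $\Gamma$, and whose flow sizes are those of $\Gamma$. The instances have TDWS if $\Gamma$ does.
\end{lem}
\begin{proof}
Let $q$ be a large integer, and set
\[
c=mq,\quad Q=mq^2,\quad \kappa=cQ,\quad a=Q+c,\quad M=m^{|\Gamma|}(\kappa b)^\chi,\quad \eta=\frac1{qM}.
\]
Take a hypergraph $(V,E)$ from Theorem~\ref{thm:gl}. Let $E^+$ consist of $E$ and all singletons, which serve only to keep the coflows nonempty. Create a port $(e,p)$ for each $e\in E^+$ and each port $p$ of $\Gamma$. For each $v\in V$, create a copy of the weighted DAG of $\Gamma$. If a coflow of $\Gamma$ has a flow of size $d$ at $p$, then its copy for $v$ has a flow of size $d$ at $(e,p)$ for every $e\in E^+$ that contains $v$. This instance has polynomial size and the stated form.

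\emph{Yes case.} Identify the colors with pairs $(h,i)$, where $h$ is a core and $i\in\{1,\dots,q\}$. Reversing the order of the labels $i$ if necessary, we may assume that their average over $V$ is at most $(q+1)/2$. Divide time into periods of $a\Lambda$ slots. A vertex of color $(h,i)$ sends its layer $\ell$ on core $h$ in period $i+\ell-1$.

Fix a port $(e,p)$, a core and a period. For each $\ell$, at most $a$ vertices of $e$ send layer $\ell$ on this core in this period. So the load is at most $a\Lambda$, and it fits. The resulting schedule is slotted and coflow-level. Its cost is at most
\begin{equation}\label{eq:yes}
|V|\,(R+|\Gamma|-1)\,a\Lambda\,(q/2+\chi).
\end{equation}

\emph{No case.} Consider any schedule, even in continuous time. Let $y_\ell(v)$ be the time at which layer $\ell$ of vertex $v$ completes, rounded up to an integer. The \emph{signature} of $v$ consists of $y_1(v),\dots,y_\chi(v)$ and, at the coflow level, the cores of its $|\Gamma|$ coflows. Call $v$ \emph{early} if its root completes before time $\kappa b-\chi-1$. The early vertices have at most $M$ different signatures.

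Suppose that all $\kappa$ vertices of some $e\in E$ have the same signature, and put $y_0=0$. They all send layer $\ell$ within $[y_{\ell-1}-1,y_\ell]$. At the flow level, some port $(e,p)$ carries load $\kappa mb_\ell$ from this layer, on $m$ cores. At the coflow level, all these vertices use the same assignment to cores, so some port $(e,p)$ carries load at least $\kappa b_\ell$ on one core. In both cases,
\[
y_\ell-y_{\ell-1}+1\geq\kappa b_\ell .
\]
Summing over $\ell$ gives $y_\chi\geq\kappa b-\chi$, so the vertices of $e$ are not early.

Consequently, the early vertices with a given signature contain no hyperedge, and there are fewer than $\eta|V|$ of them. Fewer than $|V|/q$ vertices are early in total. The cost is at least
\begin{equation}\label{eq:no}
|V|\,R\,(1-1/q)(\kappa b-\chi-1).
\end{equation}
Since $\kappa=mqQ$ and $a=(1+1/q)Q$, the ratio of (\ref{eq:no}) to (\ref{eq:yes}) tends to the claimed bound as $q\to\infty$.
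\end{proof}

\begin{thm}\label{thm:hard}
Fix $m\geq1$, $\chi\geq1$ and $\eps>0$. In both time models, it is $\mathcal{NP}$-hard to approximate flow-level scheduling within $2\chi-\eps$, and coflow-level scheduling within $2m\chi-\eps$. This holds even when the DAG consists of disjoint chains, all flows have size $1$, and all release times are zero.
\end{thm}
\begin{proof}
Let layer $\ell$ of $\Gamma$ be one coflow with one unit flow at port $\ell$. Then $\Lambda=1$. We have $b=\chi/m$ at the flow level and $b=\chi$ at the coflow level. Apply Lemma~\ref{lem:template} with $R$ large.
\end{proof}

\begin{thm}\label{thm:hardtdws}
Fix positive integers $m$, $\chi$ and $R$. Consider instances with TDWS, depth at most $\chi$ and weight ratio at most $R$, in either time model. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm attains any of the following ratios:
\begin{enumerate}
\item $\frac13\min\{\chi,1+\lfloor\log R\rfloor\}$ at the flow level;
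\item $mH_R$ at the coflow level, if $\chi\geq R$;
\item $2\chi-\eps$ at the flow level or $2m\chi-\eps$ at the coflow level, if $R$ is large enough in terms of $m$, $\chi$ and $\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $K\geq2$ be an integer. Put $\mu=1$ at the flow level and $\mu=m$ at the coflow level. Let layer $\ell$ have $n_\ell=(\mu K)^{\chi-\ell}$ coflows. For every set $A$ of $\lceil n_\ell/\mu\rceil$ coflows in layer $\ell$, create a port. At this port, each member of $A$ and each coflow of a later layer has a flow of size $D/|A|$, where $D$ is a common multiple of the numbers $|A|$. This template has TDWS.

Fewer than $n_\ell/(\mu K-1)\leq|A|/(K-1)$ coflows lie after layer $\ell$, so $\Lambda\leq DK/(K-1)$. At the flow level, $b_\ell\geq D/m$. At the coflow level, every assignment puts some set $A$ on a single core, so $b_\ell\geq D$. In both cases,
\[
2mb/\Lambda\geq2\mu\chi(1-1/K).
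\]
Taking $K$ large and then $R$ large in Lemma~\ref{lem:template} proves the third claim.

For the first claim, use the same template with $K=2$ and depth $\chi'=\min\{\chi,1+\lfloor\log R\rfloor\}$. Then $|\Gamma|-1=2^{\chi'}-2<2R$, so the bound of Lemma~\ref{lem:template} exceeds $\chi'/3$.

For the second claim, let $\Gamma$ be a chain of $R$ coflows, and let $D=R!$. Coflow $\ell$ has a flow of size $D/(R-j+1)$ at port $j$ for every $j\leq\ell$. This template has TDWS, $\Lambda=D$ and $b=DH_R$. The bound of Lemma~\ref{lem:template} is $2mH_R\cdot R/(2R-1)>mH_R$.
\end{proof}

\section{Coflows of Multi-stage Jobs}\label{sec:jobs}
In the multi-stage problem, the coflows are partitioned into jobs. Job $J$ has weight $w_J$ and completes at time $C_J=\max_{k\in J}C_k$. The objective is $\sum_Jw_JC_J$.

\begin{thm}\label{thm:jobs}
Theorems~\ref{thm:flow}, \ref{thm:coflow} and~\ref{thm:hard} hold for multi-stage jobs. The lower bounds hold even when every job is a chain of weight $1$.
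\end{thm}
\begin{proof}
Add nondecreasing variables $Y_{J,t}$, going from $0$ to $1$, with $Y_{J,t}\leq Y_{k,t}$ for $k\in J$. Define the objective, $\bar C_J(\alpha)$ and $Z(\alpha)$ from these variables. Lemmas~\ref{lem:relax} and~\ref{lem:relax2} follow by setting $Y_{J,t}=\min_{k\in J}Y_{k,t}$, and the proof of Lemma~\ref{lem:alpha} is unchanged. Since $\bar C_k(\alpha)\leq\bar C_J(\alpha)$ for $k\in J$, inequalities (\ref{eq:flow}) and (\ref{eq:coflow}) hold with $J$ in place of $k$. This gives the same ratios.

For the lower bounds, make the chain of each vertex a job of weight $1$. The factors $R+|\Gamma|-1$ and $R$ then disappear from (\ref{eq:yes}) and (\ref{eq:no}).
\end{proof}

When all coflows form one job, the objective is the makespan, and the threshold is halved.

\begin{thm}
Fix $m$, $\chi$ and $\eps>0$, and let all release times be zero. In both time models, the coflow-level makespan can be approximated in polynomial time within $m\chi$, but not within $m\chi-\eps$ unless $\mathcal{P}=\mathcal{NP}$. For $m=1$, the lower bound holds even for unit jobs on dedicated machines.
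\end{thm}
\begin{proof}
Every port has load at most $m\cdot\OPT$. By Lemma~\ref{lem:gs}, sending the layers one after another on one core takes time at most $m\chi\cdot\OPT$.

In the instances of Theorem~\ref{thm:hard}, the makespan is at most $a(q+\chi)$ in the Yes case and at least $\kappa\chi-\chi-1$ in the No case. The ratio tends to $m\chi$. For $m=1$, we may turn each flow into its own coflow, keeping the relation $\prec$ between flows. This changes neither the depth nor the feasible schedules, and each port acts as a dedicated machine.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
Assuming $\mathcal{P}\neq\mathcal{NP}$, the approximation threshold of coflow-level scheduling with precedence constraints is exactly $2m\chi$ in continuous time, and lies between $2m\chi$ and $2m\chi+3$ in slotted time. The flow-level threshold is $(2+o(1))\chi$. Under TDWS it is $\Theta(\min\{\chi,\log2R\})$, and monotone loads alone, with unrestricted weights, do not lower the leading term.

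Three questions remain. The first is whether the flow-level error $O(\chi^{3/4}\log2\chi)$ can be reduced to a constant for $m\geq2$. The second is the coflow-level threshold under TDWS in the ranges of $\chi$ and $R$ that Theorem~\ref{thm:hardtdws} does not cover. The third is whether primal-dual algorithms as fast as those of~\cite{Chen23} can attain these ratios. Our lower bounds treat $m$ and $\chi$ as constants, so they do not exclude better guarantees, in terms of $n$ or $N$, for very deep DAGs.

\end{document}
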